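\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\begin{document}

\title{Short Proofs for MDPs with Exogenous States and Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reward that depends only on state variables outside an agent's control should have no bearing on its decisions. Trimponias and Dietterich make this precise by decomposing a Markov Decision Process (MDP) into an exogenous reward process and an endogenous MDP whose optimal policies solve the original problem. This paper proves their decomposition theorem, at full strength, by subtracting one equation from another. We also revisit their correctness theorem for an algorithm that discovers the exogenous subspace. Its first two claims, validity and maximal dimension, follow from one formula for conditional mutual information. Its third claim, uniqueness, is false as stated, and we give a four-state counterexample. We then give short proofs of uniqueness for almost every parameterization of any linearly mixed, finite dynamic Bayesian network, and for all dynamics with additive noise.
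\end{abstract}

\section{Introduction}

Much of what happens to a learning agent is not its own doing. A greenhouse controller, for instance, sets the vents and heaters, but its energy bill also includes lighting that switches on whenever the sky is overcast. The controller must watch the weather to heat well. Even so, it should be able to strike the lighting charge from its reward without changing its best course of action.

\citet{TD}, henceforth TD, turn this intuition into two theorems. We take their main theorem to be the \emph{decomposition theorem} (their Theorem~5 with Corollary~4). It says that the optimal value is the sum of an exogenous and an endogenous value, and that optimizing the latter is enough. The other is the \emph{correctness theorem} (their Theorem~6) for Oracle-GRDS, an idealized algorithm that searches for the exogenous subspace. Since it also has a claim to be called the main theorem, we treat both.

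Our proofs start from one observation. A decomposition is valid exactly when the law of the next exogenous state depends on nothing but the current exogenous state. The exogenous value equation therefore holds under every action, so it can be subtracted from the Bellman equation inside the maximum. The same condition is visibly what the algorithm tests. It is a condition on a marginal law, however, and two marginal laws can be independent of the action when the joint law is not. This is why uniqueness needs an extra hypothesis.

Section~2 reviews earlier work. Section~3 proves the decomposition theorem, and Section~4 analyzes the algorithm. Sections~5 and~6 compare the proofs with the existing ones and state their limits. No result of TD is used in any proof. We contribute
\begin{itemize}
\item a one-step proof of the decomposition theorem, covering values and policies together;
\item a one-formula proof of parts (a) and (b) of the correctness theorem; and
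\item a counterexample to part (c), with proofs of (c) for two broad classes of MDPs.
\end{itemize}

\section{Prior Work}

\citet{DTC} prove the decomposition by induction on the horizon. TD extend that induction to the case where the next endogenous state may depend on the next exogenous state. Both papers credit a similar result to \citet{Bray}. TD's Appendix~A has a second argument, which splits the expected return by linearity. It assumes causal exogeneity, relies on a graphical criterion proved with the do-calculus, and yields the policy statement without the Bellman equations.

Subtracting a function of the state from both sides of a Bellman equation is the device by which \citet{NHR} prove that potential-based reward shaping preserves optimal policies. We borrow the device and take the exogenous value as the potential. We do not need their theorem. Our form of the validity condition is the strong lumpability of \citet{KS}, with the added demand that all actions induce the same lumped chain.

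The closest negative result we know is that of \citet[Appendix~C]{LSZ}. They show that the minimal \emph{endogenous} dynamics of an exogenous block MDP need not be unique. Our counterexample concerns the \emph{exogenous} subspace in TD's model. It adapts Bernstein's classical example of pairwise independent variables that are not jointly independent. Our generic result uses the polynomial argument by which \citet{Meek} shows that almost all discrete Bayesian networks are faithful. For linear systems, our additive-noise result reduces to the controllability decomposition of \citet{Kalman}, which \citet{EKKZ} relate to exogenous variables.

\section{Definitions and the Decomposition Theorem}

Consider an MDP with state space $\mathcal S$, action space $\mathcal A$, mean reward $m(s,a)$, horizon $H$, and discount factor $\gamma\in(0,1]$. The spaces may be discrete or continuous. Capitals denote random variables, primes denote the next time step, and $\E_{s,a}$ averages over $S'\sim P(\cdot\mid s,a)$. As in TD, the expectations and values below are assumed to exist and be finite. Each maximum may be read as a supremum.

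\subsection{Valid Decompositions}

\begin{definition}[Valid Decomposition]\label{def:valid}
A decomposition $s=(e,x)$ of the state is \emph{valid} if the law of $X'$ given $(s,a)$ depends only on $x$. We write this law as $P(\cdot\mid x)$.
\end{definition}

This is equivalent to TD's Definition~4, which asks for the factorization
\[
P(e',x'\mid e,x,a)=P(e'\mid e,x,a,x')\,P(x'\mid x).
\]
Integrating out $e'$ gives one implication, and the chain rule gives the other.

\subsection{Additive Reward Decomposition}

\begin{definition}[Additive Reward]
The reward is \emph{additive} if $m(s,a)=m_{exo}(x)+m_{end}(s,a)$.
\end{definition}

TD also allow an exogenous reward $R_{exo}(x,x')$. That case is included, because validity makes its mean given $(s,a)$ a function of $x$.

The values of the full MDP, the exogenous reward process, and the endogenous MDP are zero when $h=0$ steps remain. For $1\le h\le H$ they are given by\footnote{The factor $\gamma$ in \eqref{eq:end} is missing from the statement of TD's Theorem~5 but present in its proof.}
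\begin{align}
V(s;h)&=\max_a\big\{m(s,a)+\gamma\,\E_{s,a}[V(S';h-1)]\big\},\label{eq:full}\\
V_{exo}(x;h)&=m_{exo}(x)+\gamma\,\E_{X'\sim P(\cdot\mid x)}[V_{exo}(X';h-1)],\label{eq:exo}\\
V_{end}(s;h)&=\max_a\big\{m_{end}(s,a)+\gamma\,\E_{s,a}[V_{end}(S';h-1)]\big\}.\label{eq:end}
\end{align}
The values $V^\pi$ and $V^\pi_{end}$ of a policy $\pi$ are given by \eqref{eq:full} and \eqref{eq:end} with the maximum replaced by the average over $a\sim\pi(\cdot\mid s,h)$. History-dependent policies are covered by storing the history in $e$, which preserves validity.

\begin{theorem}[Exo/Endo Decomposition]\label{thm:main}
If $s=(e,x)$ is valid and the reward is additive, then
\[
V(s;h)=V_{exo}(x;h)+V_{end}(s;h),
\qquad
V^\pi(s;h)=V_{exo}(x;h)+V^\pi_{end}(s;h)
\]
for all $s$, $h$, and $\pi$.
\end{theorem}

\begin{proof}
By validity, the expectation in \eqref{eq:exo} can be written as $\E_{s,a}$ for every action $a$. Subtract \eqref{eq:exo} from \eqref{eq:full}, inside the maximum:
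\begin{equation}\label{eq:subtract}
V(s;h)-V_{exo}(x;h)=\max_a\big\{m_{end}(s,a)+\gamma\,\E_{s,a}[V(S';h-1)-V_{exo}(X';h-1)]\big\}.
\end{equation}
Thus $V-V_{exo}$, which vanishes at $h=0$, satisfies the recursion \eqref{eq:end} that defines $V_{end}$. Subtracting inside the average over $a\sim\pi$ gives the second identity in the same way.
\end{proof}

\begin{corollary}[Optimal Policies]\label{cor:policy}
The full MDP and the endogenous MDP have the same optimal policies.
\end{corollary}

\begin{proof}
For every $\pi$, we have $V-V^\pi=V_{end}-V^\pi_{end}$.
\end{proof}

This completes the proof of TD's Theorem~5 and Corollary~4.

\section{Analysis of the Global Rank-Descending Scheme}

Now let $\mathcal S\subseteq\R^d$. For a subspace $U$ of $\R^d$, let $\Pi_U$ be the orthogonal projection onto $U$. Call $U$ \emph{valid} if the decomposition $x=\Pi_Us$, $e=s-\Pi_Us$ is valid. The zero subspace is always valid.

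In TD's \emph{oracle setting}, $\mathcal S$ and $\mathcal A$ are finite and the algorithm knows the exact joint law $\mu(s,a)P(s'\mid s,a)$ of $(S,A,S')$. The exploration policy is fully randomized, meaning that it gives every action positive probability in every state. The MDP is admissible, meaning that such policies visit every state infinitely often. As in TD's Appendix~B, these assumptions enter as the condition $\mu(s,a)>0$ for all $(s,a)$.

For $k=d,d-1,\dots,1$, Oracle-GRDS looks for a $k$-dimensional subspace $U$ with
\begin{equation}\label{eq:test}
I(X';[E,A]\mid X)=0,\qquad X=\Pi_US,\quad E=S-X,\quad X'=\Pi_US',
\end{equation}
where $I$ is conditional mutual information. It returns the first such subspace it finds, or the zero subspace if there is none. TD represent $U$ by a matrix $W$ with orthonormal columns. The test is the same, since $W^\top s$ and $\Pi_Us=WW^\top s$ determine each other.

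TD's Theorem~6 asserts that the returned subspace
\begin{enumerate}[(a)]
\item is valid;
\item has the largest dimension among valid subspaces; and
\item is unique and contains every valid subspace.
\end{enumerate}

\subsection{Validity and Maximal Dimension}

\begin{theorem}[Output of Oracle-GRDS]\label{thm:ab}
In the oracle setting, a subspace satisfies \eqref{eq:test} if and only if it is valid. Hence (a) and (b) hold.
\end{theorem}

\begin{proof}
Let $p_{s,a}$ be the law of $X'$ given $(s,a)$, and let $q_x$ be its law given $X=x$. Then $q_x$ is an average, with positive weights, of those $p_{s,a}$ with $\Pi_Us=x$. Since $(E,X)$ and $S$ determine each other,
\[
I(X';[E,A]\mid X)=\sum_{s,a}\mu(s,a)\,D\big(p_{s,a}\,\|\,q_{\Pi_Us}\big),
\qquad D(p\|q)=\sum_{y:\,p(y)>0}p(y)\log\frac{p(y)}{q(y)}.
\]
The inequality $\log t\ge1-1/t$, strict unless $t=1$, shows that $D(p\|q)\ge0$ with equality exactly when $p=q$. As $\mu>0$, the sum vanishes if and only if $p_{s,a}=q_{\Pi_Us}$ for all $(s,a)$, which is Definition~\ref{def:valid}. The descending search therefore stops at a valid subspace of the largest dimension.
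\end{proof}

\subsection{Failure of Uniqueness}

\begin{theorem}[Non-Uniqueness]\label{thm:counter}
Claim (c) fails for an admissible MDP with four states and two actions.
\end{theorem}

\begin{proof}
Let $\mathcal S=\{-1,1\}^2$ and $\mathcal A=\{-1,1\}$. From any state, action $a$ leads to $S'=(\sigma,a\sigma)$, where $\sigma$ is a fresh uniform sign. If a policy gives each action probability at least $\delta>0$, then each state is entered with probability at least $\delta/2$ at every step. So the MDP is admissible.

Each coordinate of $S'$ is a uniform sign whatever $(s,a)$ may be, so both coordinate axes are valid. The plane is not valid, because $S_1'S_2'=a$. By Theorem~\ref{thm:ab}, Oracle-GRDS may return either axis, and neither contains the other.
\end{proof}

A narrower meaning of ``valid'' would not help, since (a) and (c) together force any two possible outputs to coincide. With validity as in TD's Definition~4, the example also contradicts their union, uniqueness, and containment results (Theorem~3, Corollaries~2 and~3, and Lemmas~1--3).

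The gap lies in the union argument, which reads two valid decompositions off one dynamic Bayesian network (DBN). That argument is correct when a single graph displays both. In our example, the first axis is displayed by $S_1'\to S_2'\leftarrow A$ and the second by $S_2'\to S_1'\leftarrow A$, and no graph displays both. Appendix~\ref{app:faithful} shows that (c) can fail even with positive transition probabilities and a faithful graph.

\subsection{Uniqueness for Almost Every DBN}

By Theorem~\ref{thm:ab}, claim (c) holds exactly when some valid subspace contains all the others. We now show that this is the typical case when the state is a linear mixture of the variables of a DBN.

Let $Z=(Z_1,\dots,Z_d)$ range over $\mathcal Z=\prod_i\mathcal Z_i$, where each $\mathcal Z_i\subset\R$ is finite. Assume that $\mathcal A$ is finite, and that $\mathcal A$ and each $\mathcal Z_i$ have at least two elements. The observed state is $S=MZ$ for an invertible matrix $M$. Fix any acyclic graph in which each $Z_j'$ has its parents among $A$, the $Z_i$, and the other $Z_i'$. Its conditional probability tables form a point $\theta$ in a product of simplices $\Theta$, which carries Lebesgue measure.

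\begin{definition}[Action-Disconnected Subspace]
Draw an arrow $i\to j$ if $Z_i$ or $Z_i'$ is a parent of $Z_j'$, and an arrow $A\to j$ if $A$ is. Let $\mathcal I$ be the set of indices that cannot be reached from $A$ along arrows. The \emph{action-disconnected subspace} $U^*$ is the span of the rows of $M^{-1}$ indexed by $\mathcal I$.
\end{definition}

Thus $\Pi_{U^*}s$ and $z[\mathcal I]=(z_i)_{i\in\mathcal I}$ determine each other. Also, $U^*$ is the orthogonal complement of the span of the columns of $M$ with indices outside $\mathcal I$.

\begin{theorem}[Generic Uniqueness]\label{thm:generic}
For almost every $\theta$ and every invertible $M$, the subspace $U^*$ is valid and contains every valid subspace. In the oracle setting, Oracle-GRDS then returns $U^*$, and (a), (b), and (c) all hold.
\end{theorem}

\begin{proof}
Every arrow into $\mathcal I$ starts in $\mathcal I$, so $U^*$ is valid for all $\theta$.

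Call a function $g$ on $\mathcal Z$ valid if the law of $g(Z')$ given $(z,a)$ depends only on $g(z)$. This is a finite system of polynomial equations in $\theta$, determined by the partition of $\mathcal Z$ into level sets of $g$. There are finitely many partitions, and the zero set of a nonzero real polynomial has Lebesgue measure zero \citep{Okamoto}. Hence, for $\theta$ outside a single null set, any $g$ that is valid at $\theta$ is valid throughout $\Theta$.

We claim that such a $g$ depends only on $z[\mathcal I]$. Let $J$ be the set of indices $j$ for which $g(z)\ne g(\tilde z)$ for some $z,\tilde z$ differing only in coordinate $j$. Since $\mathcal Z$ is a product, $g$ is a function of the coordinates in $J$. Suppose that $J\not\subseteq\mathcal I$, and take a shortest path $A\to i_1\to\dots\to i_k=j$ from $A$ to $J$. Only its last node lies in $J$. Fix $z,\tilde z$ as above for this $j$.

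At each node of the path, including $A$, label two values $0$ and $1$, using $z_j$ and $\tilde z_j$ at node $j$. Choose deterministic tables as follows. Each variable on the path copies the label of its parent along the path, reading unlabeled values as $0$. Each $Z_i'$ off the path equals the constant $z_i$.

Start at $z$ and repeat the action labeled $b\in\{0,1\}$. Variable $i_\ell$ carries label $b$ from time $\ell$ onward. At time $k$, therefore, $g$ takes the value $g(z)$ if $b=0$ and $g(\tilde z)$ if $b=1$. But $g$ is valid for these tables, so each value of $g$ determines the next regardless of the action. This contradiction proves the claim.

Finally, let $U$ be valid at $\theta$ and apply the claim to $g(z)=\Pi_UMz$. Changing $z_i$ for $i\notin\mathcal I$ leaves $g$ unchanged, so $U$ is orthogonal to column $i$ of $M$. Hence $U\subseteq U^*$.
\end{proof}

\subsection{Uniqueness under Additive Noise}

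The next result has no exceptional parameters and does not require finite spaces. It covers deterministic MDPs and the dynamics of all the continuous-state benchmarks in TD.

\begin{theorem}[Additive Noise]\label{thm:noise}
Suppose that $S'=f(s,a)+N$, where the law of $N$ does not depend on $(s,a)$. Then the span of all valid subspaces is valid. It is therefore the unique valid subspace of largest dimension, and it contains all the others.
\end{theorem}

\begin{proof}
No probability law is invariant under translation by a vector $c\ne0$, for it would give equal mass to the slabs $\{y:n\le c^\top y/\|c\|^2<n+1\}$, $n\in\mathbb Z$. So the law of $\Pi_US'$ determines $\Pi_Uf(s,a)$, and $U$ is valid if and only if
\[
s-t\perp U\quad\Longrightarrow\quad f(s,a)-f(t,b)\perp U
\qquad\text{for all } s,t\in\mathcal S \text{ and } a,b\in\mathcal A.
\]
A vector is orthogonal to a span of subspaces exactly when it is orthogonal to each of them. The implication therefore passes from the valid subspaces to their span.
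\end{proof}

For $f(s,a)=Fs+Ba$ on $\R^d$, the implication says that $U^\perp$ is invariant under $F$ and contains every $B(a-b)$. The largest valid subspace is then the orthogonal complement of the controllable subspace generated by these directions.

\section{Discussion}

\subsection{The Decomposition Theorem}

The inductive proof checks a base case, assumes the decomposition at horizon $h-1$, substitutes it, and regroups the terms. A further argument then passes from optimal values to optimal policies. Our proof replaces these steps with the single identity \eqref{eq:subtract}, which is derived without assuming the conclusion at any horizon. All that is left of the induction is the fact that a recursion determines its solution.

For this reason the proof also works where there is no horizon on which to induct. If $\gamma<1$ and $m_{exo}$ and $m_{end}$ are bounded, erase $h$ from \eqref{eq:full}--\eqref{eq:subtract}. Then $V-V_{exo}$ is a bounded solution of the endogenous Bellman equation, and that solution is unique by contraction. The infinite-horizon decomposition follows with no passage to the limit.

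\subsection{The Correctness Theorem}

TD obtain (a) from their Theorem~8, whose proof in their Appendix~B uses a case analysis, chain-rule cancellations, and a limit of empirical estimates. The one formula in Theorem~\ref{thm:ab} replaces that argument. It also shows that every valid subspace passes the test, which is the direction needed for (b).

Theorem~\ref{thm:generic} needs no union lemma, because it names the largest subspace outright. It shows in addition that the algorithm generically recovers the variables that are causally disconnected from the action. When uniqueness does fail, the method remains sound: every possible output is valid, so Corollary~\ref{cor:policy} applies to it.

\section{Limitations}

The earlier proof of the decomposition theorem was already elementary, and ours uses the same algebra in a more economical order. The saving there is smaller than for parts (a) and (b) of the correctness theorem.

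We have not proved part (c) in its stated generality, and Theorem~\ref{thm:counter} shows that this cannot be done. Theorem~\ref{thm:generic} assumes a linearly mixed product state space and excludes a null set of parameters, which may contain hand-designed, symmetric models. Theorem~\ref{thm:noise} excludes noise that varies with the state or action. For continuous states it describes the valid subspaces and makes no claim about the algorithm. None of our results addresses finite samples or the correlation measure that TD use in practice in place of mutual information.

\section{Concluding Remarks}

Validity says that one marginal law ignores both the action and the endogenous state. From this, the decomposition theorem follows by a subtraction, and the validity and maximal dimension of the output of Oracle-GRDS follow from the positivity of relative entropy. Uniqueness is a statement about joint laws and can fail. It holds for almost every finite DBN and for all additive-noise dynamics.

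\appendix

\section{A Counterexample with Full Support and a Faithful Graph}\label{app:faithful}

The example in Theorem~\ref{thm:counter} uses a deterministic relation between the two next-state coordinates. That feature is not essential.

Let $\mathcal S=\{-1,0,1\}^2$ and $\mathcal A=\{-1,1\}$. Given $(s,a)$, let $S_1'$ and $S_2'$ be independent and symmetric about zero, with
\[
P(S_1'\ne0\mid s,a)=\frac{3+a}{6},\qquad P(S_2'\ne0\mid s,a)=\frac{3-a}{6}.
\]
Every transition has positive probability, so the MDP is admissible.

Under uniformly random actions, the law of $(A,S_1',S_2')$ is faithful to the graph $S_1'\leftarrow A\to S_2'$. That is, its only conditional independence is the one the graph implies. Indeed, each coordinate depends on $A$ whether or not we condition on the other. The two coordinates are also marginally dependent, since each is nonzero with probability $1/2$ and both are nonzero with probability $2/9$.

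Changing the action exchanges the laws of the two coordinates, so the law of $S_1'+S_2'$ does not depend on $(s,a)$. By symmetry, $S_1'-S_2'$ has that same law. Both diagonals are therefore valid. The plane is not valid, because the law of $S_1'$ depends on $a$. Oracle-GRDS may return either diagonal, and (c) fails.

\end{document}
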